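\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont,bm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cc}{\bm{c}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\uf}{\underline{f}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toD}{\xrightarrow[n\to\infty]{\mathcal{D}}}

\begin{document}

\begin{frontmatter}

\title{A short proof of asymptotic normality for weak Markov-switching AR$(p)$ models}
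\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the moment estimator of Boubacar Ma\"inassara, Bra and Rabehasaina for an autoregression whose coefficients are driven by a hidden Markov chain and whose errors are uncorrelated but possibly dependent. We give a short proof of its consistency and asymptotic normality, in both the centered and the non-centered case. A single covariance bound yields the existence of the asymptotic variance and an exact martingale decomposition of the empirical moments, so that no central limit theorem for mixing sequences is needed. The argument applies as soon as the covariances in the statement of the theorem are defined. In particular, it does without the stability condition of order greater than eight used in the original proof.
\end{abstract}

\begin{keyword}
Weak AR models \sep Markov-switching models \sep Method of moments \sep Martingale decomposition \sep Asymptotic normality.
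\end{keyword}

\end{frontmatter}

\section{Introduction}

\noindent Let $(\Delta_t)_{t\in\Z}$ be a hidden Markov chain on $\mathcal S:=\{1,\dots,K\}$, with transition matrix $P=(p_{ij})$ and stationary law $\pi$. We are interested in the process
\begin{equation}\label{eq:model}
X_t=\sum_{i=1}^p a_i(\Delta_t)X_{t-i}+f(\Delta_t)\eta_t,\qquad t\in\Z,
\end{equation}
where $a_1,\dots,a_p,f$ are real functions on $\mathcal S$ and the errors $\eta_t$ are centered and uncorrelated, with variance $\sigma_\eta^2>0$. It is known as a \emph{weak} autoregressive hidden Markov chain (ARHMC) model. The word \emph{strong} is reserved for independent and identically distributed (i.i.d.) errors.

\medskip
\noindent Strong models became popular with \cite{Ham89} and are mostly estimated by maximum likelihood (see \citealp{FR98}, and \citealp{DMR04}). For errors which are only uncorrelated, \cite{FZ98} treated ARMA models, and \cite{BR20} allowed for observed changes of regime. For hidden regimes, a moment estimator was introduced by \cite{BBRa} when $p=1$ and by \cite{BBRb} for every $p$. The main result of the latter paper (Theorems 2 and 3 there, with Theorems 6 and 7 as non-centered versions) is that this estimator is strongly consistent and asymptotically normal.

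\medskip
\noindent The difficult step is the central limit theorem for the empirical autocovariances. \cite{BBRb} follow the scheme of \cite{FZ98}. They expand covariances into fourfold series, which they bound by eight separate sums. They then apply the central limit theorem of \cite{Ibr62} to a truncated process. Removing the truncation requires a variance bound that is uniform in the sample size, as well as the convergence of the truncated variances, and for both they refer to earlier papers. The general theorem on functionals of mixing sequences \citep[Theorem 18.6.2]{IL71} relies on the same scheme, and under the present mixing rate it asks for more moments than we shall assume.

\medskip
\noindent We replace all of these steps by one inequality, \eqref{eq:key} below, for the covariance between a product of future observations and an \emph{arbitrary} function of the past. One choice of this function shows that the asymptotic variance exists. Another shows that the centered empirical sums are martingales up to two boundary terms. The proof is given in full and uses no result of \cite{BBRa,BBRb}. Apart from textbook facts, it relies on Davydov's covariance inequality and on the central limit theorem for stationary martingale differences.

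\medskip
\noindent The martingale decomposition is that of \cite{Gor69}. The criterion we use, Lemma~\ref{lem:mart}, is a special case of a theorem of \cite{DR00}; see \cite{DV08} for a comparison of the two approaches. This special case can be proved directly in a few lines, and we do so. Restarting a recursion in order to separate past from future is a classical device in the spirit of \cite{Ibr62}. The Kronecker calculus for the moments comes from \cite{FZ01} and \cite{FG04}. The splitting of a covariance into a noise part and a chain part appears, term by term, in \cite{BBRb}.

\medskip
\noindent Section~\ref{sec:model} contains the assumptions, the estimator and the results for Model \eqref{eq:model}. Section~\ref{sec:nc} deals with a regime-dependent mean, and Section~\ref{sec:concl} concludes. All proofs are in Section~\ref{sec:proofs}.

\section{Parametrization and assumptions}\label{sec:model}

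\noindent Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm and $\otimes$ for the Kronecker product. Put $\uX_t:=(X_t,\dots,X_{t-p+1})'$ and $\uf(s):=(f(s),0,\dots,0)'$, and let $\A(s)$ be the companion matrix with first row $(a_1(s),\dots,a_p(s))$. Then \eqref{eq:model} reads
\[
\uX_t=\A(\Delta_t)\uX_{t-1}+\uf(\Delta_t)\eta_t .
\]
The parameter $\theta$ consists of the $a_i(s)$, the $f(s)$ and the $p_{ij}$ with $j<K$. It ranges over the set $\Theta\subset\R^{Kp+K^2}$ on which all entries of $P$ are positive, and its true value is $\theta_0$. The variance $\sigma_\eta^2$ is held fixed.

\medskip
\noindent For a matrix function $F$ on $\mathcal S$, let $Q_F$ be the block matrix whose $(j,i)$ block is $p_{ij}F(j)$. For a vector function $G$, let $\Pi_G$ be the column with blocks $\pi_iG(i)$. For $\zeta=\eta$ or $\zeta=\Delta$, the strong mixing coefficients are
\[
\alpha_\zeta(h):=\sup\bigl\{|\PP(A\cap B)-\PP(A)\PP(B)|:\ A\in\sigma(\zeta_u,\,u\le0),\ B\in\sigma(\zeta_u,\,u\ge h)\bigr\}.
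\]
We work under the assumptions of \cite{BBRb}.
\begin{enumerate}
\item[$(\mathbf{A_1})$] Both $(\eta_t)$ and $(\Delta_t)$ are strictly stationary, and $(\eta_t)$ is ergodic.
\item[$(\mathbf{A_2})$] The chain is independent of the noise.
\item[$(\mathbf{A_3})$] For some $\nu>0$, $\E|\eta_0|^{4+2\nu}<\infty$ and $\sum_{h\ge0}\{\alpha_\eta(h)^{\nu/(2+\nu)}+\alpha_\Delta(h)^{\nu/(2+\nu)}\}<\infty$.
\item[$(\mathbf{A_4})$] $\theta_0$ is an interior point of $\Theta$.
\item[$(\mathbf{A_5})$] $\inf_{t\ge1}t^{-1}\E\log\|\A(\Delta_t)\cdots\A(\Delta_1)\|<0$.
\item[$(\mathbf{A_6})$] Every eigenvalue of $Q_{\A\otimes\A}$ has modulus less than $1$.
\end{enumerate}

\subsection{Parameter estimation of Model (\ref{eq:model})}

\noindent Under $(\mathbf{A_1})$, $(\mathbf{A_2})$ and $(\mathbf{A_5})$, the model has a unique strictly stationary solution \citep{Bra86,BP92}, given by the almost surely convergent series
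\begin{equation}\label{eq:series}
\uX_t=\sum_{k\ge0}\cc_{t,k}\,\eta_{t-k},\qquad
\cc_{t,k}:=\A(\Delta_t)\cdots\A(\Delta_{t-k+1})\,\uf(\Delta_{t-k}).
\end{equation}
The estimator is built on the following formula, which is Theorem 1 of \cite{BBRb}. Here $\bm1:=(1,\dots,1)'\in\R^K$.

\begin{proposition}\label{prop:mom}
Under $(\mathbf{A_1})$, $(\mathbf{A_2})$, $(\mathbf{A_5})$ and $(\mathbf{A_6})$, $X_0$ is square integrable and, for $k\ge0$,
\[
\E(\uX_k\otimes\uX_0)=\sigma_\eta^2(\bm1'\otimes I_{p^2})\,Q_{\A\otimes I_p}^k\,(I_{Kp^2}-Q_{\A\otimes\A})^{-1}\,\Pi_{\uf\otimes\uf}.
\]
\end{proposition}
\noindent For completeness, a proof is included in Section~\ref{sec:pmom}.

\medskip
\noindent Let $C_k(\theta)$ be the right-hand side computed with the parameter $\theta$. Fix $N\ge1$ and set
\[
\Psi(\theta):=\bigl(C_k(\theta)\bigr)_{1\le k\le N},\qquad
Z_t:=\bigl(\uX_{t+k}\otimes\uX_t\bigr)_{1\le k\le N},\qquad
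\hat\Psi_n:=\Bigl(\frac1{n-k}\sum_{t=1}^{n-k}\uX_{t+k}\otimes\uX_t\Bigr)_{1\le k\le N},
\]
all viewed as columns in $\R^{p^2N}$. Thus $\E Z_0=\Psi(\theta_0)$. With $J_\Psi$ denoting the Jacobian matrix of $\Psi$, the moment estimator solves
\begin{equation}\label{eq:est}
J_\Psi(\theta)'\{\Psi(\theta)-\hat\Psi_n\}=0 .
\end{equation}

\subsection{Asymptotic properties}

\begin{theorem}\label{thm:cons}
Assume $(\mathbf{A_1})$, $(\mathbf{A_2})$ and $(\mathbf{A_4})$--$(\mathbf{A_6})$, and let $\bm J:=J_\Psi(\theta_0)$ have rank $Kp+K^2$. Then $\theta_0$ has a neighborhood $\mathcal V$ in which, almost surely for all large $n$, Equation \eqref{eq:est} has exactly one solution $\hat\theta_n$. Moreover $\hat\theta_n\to\theta_0$ almost surely.
\end{theorem}
\noindent This is proved in Section~\ref{sec:pcons}. The main theorem involves the matrices
\[
\Xi:=\bm J'\bm J,\qquad \bm I:=\sum_{k\in\Z}\Cov(Z_0,Z_k).
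\]
The term $k=0$ of $\bm I$ is $\Var(Z_0)$. Any statement about $\bm I$ therefore presupposes $\E|Z_0|^2<\infty$, and we make this explicit.

\begin{theorem}\label{thm:clt}
Assume $(\mathbf{A_1})$--$(\mathbf{A_6})$, and let $\bm J$ have rank $Kp+K^2$. Whenever the terms of the series $\bm I$ are defined, that is, whenever $\E|Z_0|^2<\infty$, this series converges absolutely and
\[
\sqrt n\,(\hat\theta_n-\theta_0)\toD\mathcal N\bigl(0,\ \Xi^{-1}\bm J'\bm I\bm J\,\Xi^{-1}\bigr).
\]
\end{theorem}
\noindent This is proved in Section~\ref{sec:pclt}.

\begin{remark}
The square integrability of $Z_0$ is implicit in Theorem 3 of \cite{BBRb}. Their proof obtains it from an additional hypothesis, made in their Lemma 3: the spectral radius of $Q_F$ is less than $1$ for $F(s)=\|\A(s)\|^{8+4\nu}$. We do not need that hypothesis. By \eqref{eq:series} and \eqref{eq:tensor} below, $\E|Z_0|^2<\infty$ already holds when $Q_{\A^{\otimes4}}$ has spectral radius less than $1$.

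It does not follow from $(\mathbf{A_1})$--$(\mathbf{A_6})$ alone. Take $p=1$, $f\equiv1$, an i.i.d.\ Gaussian noise and i.i.d.\ regimes, with $a_1(\Delta_0)$ equal to $2$ with probability $1/5$ and to $1/4$ otherwise. The six assumptions hold because $\E a_1(\Delta_0)^2=0.85$. However $\E|\cc_{0,k}|^4\ge(16/5)^k$, so that $\E|Z_0|^2=\infty$ by Lemma~\ref{lem:decay} below.
\end{remark}

\section{Estimating non-centered ARHMC$(p)$ models}\label{sec:nc}

\noindent Suppose now that one observes
\begin{equation}\label{eq:Y}
Y_t=m(\Delta_t)+X_t,
\end{equation}
where $m:\mathcal S\to\R$ is unknown. The parameter becomes $\vartheta:=(\theta,m(1),\dots,m(K))\in\Theta\times\R^K$, with true value $\vartheta_0$. Define $\uY_t$, $U_t$ and $\hat\Phi_n$ from $(Y_t)$ in the way that $\uX_t$, $Z_t$ and $\hat\Psi_n$ were defined from $(X_t)$. Let $\Phi(\vartheta)$ be the expectation of $U_0$ under the parameter $\vartheta$. The estimating equation is
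\begin{equation}\label{eq:estnc}
J_\Phi(\vartheta)'\{\Phi(\vartheta)-\hat\Phi_n\}=0 .
\end{equation}

\begin{theorem}\label{thm:nc}
Assume $(\mathbf{A_1})$, $(\mathbf{A_2})$ and $(\mathbf{A_4})$--$(\mathbf{A_6})$, and let $\mathfrak J:=J_\Phi(\vartheta_0)$ have rank $Kp+K^2+K$. Then $\vartheta_0$ has a neighborhood in which, almost surely for all large $n$, Equation \eqref{eq:estnc} has exactly one solution $\hat\vartheta_n$, and $\hat\vartheta_n\to\vartheta_0$ almost surely. If moreover $(\mathbf{A_3})$ holds and $\E|U_0|^2<\infty$, then $\mathfrak T:=\sum_{k\in\Z}\Cov(U_0,U_k)$ converges absolutely and
\[
\sqrt n\,(\hat\vartheta_n-\vartheta_0)\toD
\mathcal N\bigl(0,\ (\mathfrak J'\mathfrak J)^{-1}\mathfrak J'\mathfrak T\mathfrak J(\mathfrak J'\mathfrak J)^{-1}\bigr).
\]
\end{theorem}
\noindent This is proved in Section~\ref{sec:pnc}.

\section{Conclusion}\label{sec:concl}

\noindent The asymptotic normality of the moment estimator in weak ARHMC$(p)$ models follows from one covariance bound and the martingale central limit theorem, even though the errors need not be martingale differences. Conditioning on the regimes also shows that the moments beyond order four, which the mixing inequality requires, are needed for the noise only and not for the observed process. We have not revisited the separate question of estimating $\bm I$, for which we refer to \citet[Theorem 4]{BBRb}.

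\section{Proofs}\label{sec:proofs}

\noindent Put $\varepsilon_t:=(\Delta_t,\eta_t)$ and $\F_t:=\sigma(\varepsilon_u,\,u\le t)$. The chain is mixing, since $P$ is positive, and the product of a mixing system with an ergodic one is ergodic. Hence $(\varepsilon_t)$ is stationary and ergodic. We write $\E^\Delta$ and $\Cov^\Delta$ for expectation and covariance given the whole chain. By $(\mathbf{A_2})$, they are computed by freezing the path of the chain and integrating over the noise. The letter $C$ stands for finite constants that do not depend on time indices.

\subsection{Proof of Proposition \ref{prop:mom}}\label{sec:pmom}

\noindent For an integrable $\F_t$-measurable vector $V$, let $\langle V\rangle_t$ be the column with blocks $\E(V\mathds 1_{\{\Delta_t=s\}})$, $s\in\mathcal S$. These blocks add up to $\E V$, and the Markov property gives
\begin{equation}\label{eq:markov}
\langle F(\Delta_{t+1})V\rangle_{t+1}=Q_F\langle V\rangle_t .
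\end{equation}
Since $\cc_{t+1,k+1}=\A(\Delta_{t+1})\cc_{t,k}$, it follows that
\begin{equation}\label{eq:tensor}
\langle\cc_{t,k}^{\otimes j}\rangle_t=Q_{\A^{\otimes j}}^k\,\Pi_{\uf^{\otimes j}},\qquad j\ge1,\ k\ge0 .
\end{equation}
For even $j$, $|x|^j$ is a linear function of $x^{\otimes j}$. Thus $\E|\cc_{t,k}|^2$ decays geometrically by $(\mathbf{A_6})$, and \eqref{eq:series} converges in $L^2$. The noise being centered and uncorrelated, we get
\begin{equation}\label{eq:cond}
\E^\Delta\uX_t=0,\qquad
\E^\Delta(\uX_k\otimes\uX_0)=\sigma_\eta^2\sum_{i\ge0}\cc_{k,k+i}\otimes\cc_{0,i}.
\end{equation}
The $i$th term of the sum is $(\A(\Delta_k)\otimes I_p)\cdots(\A(\Delta_1)\otimes I_p)\,\cc_{0,i}^{\otimes2}$. By \eqref{eq:markov} and \eqref{eq:tensor}, its expectation is $(\bm1'\otimes I_{p^2})Q_{\A\otimes I_p}^kQ_{\A\otimes\A}^i\Pi_{\uf\otimes\uf}$. Summing over $i$ gives the result. \qed

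\subsection{Proof of Theorem \ref{thm:cons}}\label{sec:pcons}

\noindent The stationary law is a smooth function of the positive matrix $P$, and $I_{Kp^2}-Q_{\A\otimes\A}$ is invertible at $\theta_0$. Hence $\Psi$ is smooth near $\theta_0$. As in \cite{BBRb}, consider
\[
\Lambda(\theta,z):=J_\Psi(\theta)'\{\Psi(\theta)-z\}.
\]
At $(\theta_0,z_0)$, where $z_0:=\Psi(\theta_0)$, we have $\Lambda=0$, $\partial_\theta\Lambda=\Xi$ and $\partial_z\Lambda=-\bm J'$, and $\Xi$ is invertible. The implicit function theorem provides a neighborhood $\mathcal V$ of $\theta_0$ and a $C^1$ map $g$, defined near $z_0$, such that $g(z)$ is the only zero of $\Lambda(\cdot,z)$ in $\mathcal V$. By the ergodic theorem, $\hat\Psi_n\to z_0$ almost surely. Therefore
\begin{equation}\label{eq:g}
\hat\theta_n=g(\hat\Psi_n)\ \text{ for all large $n$, almost surely},\qquad g(z_0)=\theta_0,\qquad J_g(z_0)=\Xi^{-1}\bm J',
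\end{equation}
and $\hat\theta_n\to\theta_0$ by continuity of $g$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}\label{sec:pclt}

\noindent We use two classical results.
\begin{itemize}
\item \emph{The inequality of \cite{Dav68}.} If $r>2$ and $\xi,V\in L^r$ are functions of $(\eta_u)_{u\le0}$ and $(\eta_u)_{u\ge h}$ respectively, then $|\Cov(\xi,V)|\le C_0\,\alpha_\eta(h)^{1-2/r}\|\xi\|_r\|V\|_r$, where $C_0$ is an absolute constant.
\item \emph{The martingale central limit theorem} \citep{Bil61}. If $(D_t)$ is a stationary ergodic sequence of square integrable martingale differences, then $n^{-1/2}\sum_{t=1}^nD_t$ converges in law to $\mathcal N(0,\E D_1^2)$.
\end{itemize}
In this subsection $(\mathbf{A_1})$--$(\mathbf{A_6})$ are in force. To cover both models at once we work with the process \eqref{eq:Y}; the centered case is $m\equiv0$, $U_t=Z_t$.

\begin{lemma}\label{lem:decay}
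If $\E|U_0|^2<\infty$, there is $\rho\in(0,1)$ such that $\|\cc_{t,k}\|_4\le C\rho^k$ for all $t$ and $k$.
\end{lemma}

\begin{proof}
The vector $\E^\Delta(\uY_1\otimes\uY_0)$ is in $L^2$. By \eqref{eq:cond}, it differs from $\sigma_\eta^2\sum_{i\ge0}\cc_{1,i+1}\otimes\cc_{0,i}$ by a bounded vector. Multiplying this sum by the bounded matrix $I_p\otimes\A(\Delta_1)$ shows that $\sum_{k\ge1}\cc_{1,k}^{\otimes2}\in L^2$. Hence
\[
\sum_{k\ge1}\E|\cc_{1,k}|^4\le\E\Bigl(\sum_{k\ge1}|\cc_{1,k}|^2\Bigr)^2<\infty .
\]
Put $Q:=Q_{\A^{\otimes4}}$ and $v:=\Pi_{\uf^{\otimes4}}$. By \eqref{eq:tensor}, $|Q^kv|\le\E|\cc_{1,k}|^4\to0$. So the powers of $Q$ tend to zero on the invariant subspace spanned by $v,Qv,Q^2v,\dots$, and the restriction of $Q$ to this subspace has spectral radius less than $1$. Thus $Q^kv$ decays geometrically. So does $\E|\cc_{t,k}|^4$, which is a fixed linear function of $Q^kv$.
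\end{proof}

\noindent Set $r:=2+\nu$. To keep the integrability of the noise apart from that of the chain, we use the mixed norms
\[
\|V\|_{q_1,q_2}:=\bigl\|(\E^\Delta|V|^{q_2})^{1/q_2}\bigr\|_{q_1}.
\]
The inequalities of Jensen and Cauchy--Schwarz give
\begin{equation}\label{eq:norms}
\|V\|_2\le\|V\|_{2,r},\qquad \|V_1V_2\|_{2,r}\le\|V_1\|_{4,2r}\|V_2\|_{4,2r}.
\end{equation}

\begin{lemma}\label{lem:cov}
Let $h\ge1$, let $\xi$ be $\F_0$-measurable and let $V$ be a function of $(\varepsilon_u)_{u\ge h}$, both with finite norm $\|\cdot\|_{2,r}$. Then
\[
|\Cov(\xi,V)|\le C\,\bigl\{\alpha_\eta(h)^{\nu/(2+\nu)}+\alpha_\Delta(h)\bigr\}\,\|\xi\|_{2,r}\|V\|_{2,r},
\]
where $C$ depends only on $\pi$.
\end{lemma}

\begin{proof}
We have $\Cov(\xi,V)=\E\Cov^\Delta(\xi,V)+\Cov(\E^\Delta\xi,\E^\Delta V)$. Apply Davydov's inequality for each fixed path of the chain, and then the Cauchy--Schwarz inequality. This bounds the first term in absolute value by $C_0\,\alpha_\eta(h)^{\nu/(2+\nu)}\|\xi\|_{2,r}\|V\|_{2,r}$.

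The variables $\E^\Delta\xi$ and $\E^\Delta V$ are functions of $(\Delta_u)_{u\le0}$ and $(\Delta_u)_{u\ge h}$ respectively. By the Markov property, their covariance is
\[
\sum_{i,j\in\mathcal S}\E(\xi\mid\Delta_0=i)\,\E(V\mid\Delta_h=j)\,\{\PP(\Delta_0=i,\Delta_h=j)-\pi_i\pi_j\},
\]
whose absolute value is at most $(\min_i\pi_i)^{-2}\alpha_\Delta(h)\|\xi\|_1\|V\|_1$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $W_t=w(\varepsilon_t,\varepsilon_{t-1},\dots)$ be real, centered and square integrable, and suppose that
\begin{equation}\label{eq:proj}
\sum_{k\ge1}\E\bigl\{(1+|W_0|)\,|\E(W_k\mid\F_0)|\bigr\}<\infty .
\end{equation}
Then $n^{-1/2}\sum_{t=1}^nW_t$ converges in law to $\mathcal N(0,\tau^2)$, where $\tau^2:=\sum_{k\in\Z}\E(W_0W_k)$.
\end{lemma}

\begin{proof}
Following \cite{Gor69}, set
\[
H_t:=\sum_{k\ge1}\E(W_{t+k}\mid\F_t),\qquad D_t:=W_t+H_t-H_{t-1}.
\]
By \eqref{eq:proj}, $H_t$ and $W_tH_t$ are integrable, and $\tau^2=\E(W_1^2+2W_1H_1)$. Since $\E(W_t+H_t\mid\F_{t-1})=H_{t-1}$, the $D_t$ are stationary ergodic martingale differences. Moreover
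\[
\sum_{t=1}^nW_t=\sum_{t=1}^nD_t+H_0-H_n,
\]
and $n^{-1/2}(H_0-H_n)\to0$ in $L^1$. By the martingale central limit theorem, it only remains to show that $\E D_1^2=\tau^2$.

If $H_0$ were square integrable, this would follow by squaring $H_0+D_1=H_1+W_1$. In general we replace the square by Huber's function $\phi_L$, equal to $x^2$ for $|x|\le L$ and to $2L|x|-L^2$ otherwise. Its derivative satisfies $|\phi_L'(x)|=2\min(|x|,L)$. Thus $\E\{\phi_L'(H_0)D_1\}=0$ and $\E\phi_L(H_0)=\E\phi_L(H_1)<\infty$, so that
\[
\E\{\phi_L(H_0+D_1)-\phi_L(H_0)-\phi_L'(H_0)D_1\}=\E\{\phi_L(H_1+W_1)-\phi_L(H_1)\}.
\]
Let $L\to\infty$. By Taylor's formula, the integrand on the left is $2D_1^2\int_0^1(1-u)\mathds 1_{\{|H_0+uD_1|\le L\}}\,du$, which increases to $D_1^2$. The integrand on the right tends to $W_1^2+2W_1H_1$ and is dominated by the integrable variable $2|W_1|(|H_1|+|W_1|)$. Hence $\E D_1^2=\tau^2$.
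\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:clt}}

\noindent Assume $\E|U_0|^2<\infty$. Fix $\lambda\in\R^{p^2N}$ and put $W_t:=\lambda'(U_{t-N}-\E U_0)$ and $d:=N+p-1$. Up to an additive constant, $W_t$ is a fixed linear combination of the products $Y_{t-i}Y_{t-j}$, $0\le i,j\le d$. In particular it is $\F_t$-measurable.

\medskip
\noindent Let $k\ge2d+2$ and $h:=\lfloor k/2\rfloor$. We restart the recursion at time $h$: for $k-d\le t\le k$, let $\widetilde Y_t$ be obtained from $Y_t$ by deleting from \eqref{eq:series} the terms in $\eta_u$ with $u<h$. Let $\widetilde W_k$ be obtained from $W_k$ by substituting $\widetilde Y_t$ for $Y_t$. It is a function of $(\varepsilon_u)_{u\ge h}$. By $(\mathbf{A_2})$, $(\mathbf{A_3})$ and Lemma~\ref{lem:decay},
\[
\|\cc_{t,i}\,\eta_{t-i}\|_{4,2r}=\|\cc_{t,i}\|_4\,\|\eta_0\|_{4+2\nu}\le C\rho^i .
\]
Summing over $i$ gives $\|Y_t\|_{4,2r}+\|\widetilde Y_t\|_{4,2r}\le C$ and $\|Y_t-\widetilde Y_t\|_{4,2r}\le C\rho^{k/2}$. By \eqref{eq:norms} and stationarity, the coordinates of every $U_t$ therefore have finite norm $\|\cdot\|_{2,r}$, and
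\[
\|\widetilde W_k\|_{2,r}\le C,\qquad \|W_k-\widetilde W_k\|_2\le C\rho^{k/2}.
\]
Apply Lemma~\ref{lem:cov} to $\widetilde W_k$ and the Cauchy--Schwarz inequality to $W_k-\widetilde W_k$. For every $\F_0$-measurable $\xi$ with $\|\xi\|_{2,r}<\infty$, we obtain
\begin{equation}\label{eq:key}
|\Cov(\xi,W_k)|\le\delta_k\|\xi\|_{2,r},\qquad
\delta_k:=C\bigl\{\rho^{k/2}+\alpha_\eta(\lfloor k/2\rfloor)^{\nu/(2+\nu)}+\alpha_\Delta(\lfloor k/2\rfloor)\bigr\},
\end{equation}
and $\sum_k\delta_k<\infty$ by $(\mathbf{A_3})$.

\medskip
\noindent We use \eqref{eq:key} twice. First, let $\xi$ be a coordinate of $U_{-N}$ and $\lambda$ a basis vector. This shows that $\mathfrak T=\sum_{k\in\Z}\Cov(U_0,U_k)$ converges absolutely. Second, let $\xi=(1+|W_0|)\operatorname{sign}\E(W_k\mid\F_0)$. Since $W_k$ is centered,
\[
\E\bigl\{(1+|W_0|)\,|\E(W_k\mid\F_0)|\bigr\}=\Cov(\xi,W_k)\le\delta_k\,(1+\|W_0\|_{2,r}).
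\]
This proves \eqref{eq:proj}, the terms with $k<2d+2$ being finite because $W_0\in L^2$. Lemma~\ref{lem:mart} applies with $\tau^2=\lambda'\mathfrak T\lambda$ for every $\lambda$, so that $n^{-1/2}\sum_{t=1}^n(U_t-\E U_0)$ converges in law to $\mathcal N(0,\mathfrak T)$ by the Cram\'er--Wold device. As $\E|\hat\Phi_n-n^{-1}\sum_{t=1}^nU_t|=O(1/n)$, we conclude that
\begin{equation}\label{eq:cltmom}
\sqrt n\,(\hat\Phi_n-\E U_0)\toD\mathcal N(0,\mathfrak T).
\end{equation}
For $m\equiv0$, this says that $\sqrt n(\hat\Psi_n-z_0)$ converges in law to $\mathcal N(0,\bm I)$. The theorem follows from \eqref{eq:g} by the delta method. \qed

\subsection{Proof of Theorem \ref{thm:nc}}\label{sec:pnc}

\noindent Assumption $(\mathbf{A_6})$ holds on a neighborhood of $\theta_0$. On this neighborhood, the first identity in \eqref{eq:cond} gives
\[
\E(Y_tY_u)=\E(X_tX_u)+\sum_{i,j\in\mathcal S}\pi_i\,m(i)\,(P^{|t-u|})_{ij}\,m(j).
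\]
(The last term depends on the lag, unlike the corresponding term displayed in Theorem 5 of \citealp{BBRb}.) Together with Proposition~\ref{prop:mom}, this shows that $\Phi$ is smooth near $\vartheta_0$. By the ergodic theorem, $\hat\Phi_n\to\Phi(\vartheta_0)$ almost surely. Section~\ref{sec:pcons} used only these two facts and the rank condition. It therefore gives the local existence, uniqueness and consistency of $\hat\vartheta_n$, along with a $C^1$ map $g$ such that $\hat\vartheta_n=g(\hat\Phi_n)$ for large $n$, $g(\Phi(\vartheta_0))=\vartheta_0$ and $J_g(\Phi(\vartheta_0))=(\mathfrak J'\mathfrak J)^{-1}\mathfrak J'$. The absolute convergence of $\mathfrak T$ and the limit \eqref{eq:cltmom} were proved for an arbitrary $m$, and the delta method ends the proof. \qed

\end{document}
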